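\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ent}{\mathsf H}
\DeclareMathOperator{\defi}{def}

\title{Dimension-Free Rigidity of Odd Cycles and a Plateau\\
in the Asymptotic Spectrum of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The gadgets of Gao~\cite{gao} turn unused room around a zero-error code
into extra codewords in a strong power.  We prove that a small amount of
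room around an entire power of an odd cycle can never be used in this
way.  For every odd $p\geq5$ there is an $r_p>p/2$ such that, for all
$n$ and all rational $r\in(p/2,r_p]$, every cohomomorphism from $C_p^n$
to the $n$-th power of the fraction graph $E_r$ is uniformly close to a
signed permutation of the coordinates followed by a translation.  Hence
its image leaves no room for another word.  It follows that some point
$F$ of the asymptotic spectrum of graphs satisfies
\[
F(E_r)=F(C_p)\qquad\text{for all rational } r\in[p/2,r_p].
\]
\end{abstract}

\section{Introduction}

Two vertices of a graph are \textit{confusable} if they are equal or
adjacent.  In the strong power $G^n$, two words are confusable if they
are so in each coordinate, and the Shannon capacity of $G$ is
$\Theta(G)=\sup_n\alpha(G^n)^{1/n}$~\cite{shannon}.  A
\textit{cohomomorphism} from $G$ to $H$ is a vertex map that sends
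non-confusable pairs to non-confusable pairs; we write $G\leq H$ if one
exists.  For a reduced fraction $r=a/b\geq2$, the \textit{fraction
graph} $E_r$ has vertex set $\Z_a$, and two vertices are confusable if
their circular distance is less than $b$.  Thus $E_r$ is edgeless for
integer $r$, and $E_{p/2}=C_p$ for odd $p$.  One has $E_r\leq E_{r'}$
exactly when $r\leq r'$; see~\cite{dbbz}.

Recent lower bounds on $\Theta(C_7)$ come from moving codewords.
Itty, Rosin, Carstensen, and Reichman~\cite{itty} start from the code of
Polak and Schrijver~\cite{ps}, in which a few words have a second
admissible position.  They let the position used in one block depend on
the contents of another block, and this makes space for more words.
Gao~\cite{gao} turned the construction into a recursion on gadgets,
which was refined in~\cite{lean,tandon}.  In its smallest instance for
$C_7$, it gives $E_3^2\sqcup K_1\leq E_{7/2}^2$.  Arbitrarily little
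room can be enough for such a gain: Bohman and Holzman~\cite{bh} showed
that for every $r>2$ there is an $n$ with $E_2^n\sqcup K_1\leq E_r^n$.

These constructions move the words of a given code.  We ask whether one
can instead move all words of $C_7^n$ at once, so as to obtain
\begin{equation}\label{eq:hope}
C_7^n\sqcup K_1\leq E_r^n
\end{equation}
for $r$ just above $7/2$ and a suitably large $n$.  Such a map would
improve every code, known or unknown.  It would give
$\Theta(E_r)^n\geq\Theta(C_7)^n+1$, and so prove that the capacity of
fraction graphs increases strictly at $7/2$; compare
\cite[Problem~5.2]{group}.  We show that no such map exists, by
describing all the ways in which the words can be moved.

Let $\T=\R/p\Z$.  Write $|u|$ for the distance from $u\in\T$ to $0$, and
$\|u\|=\max_j|u_j|$ for $u\in\T^n$.  After scaling, a cohomomorphism
$C_p^n\to E_r^n$ is a map satisfying \eqref{eq:embedding} below with
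$2-\eta=p/r$.

\begin{theorem}\label{thm:main}
For every odd $p\geq5$ there are $\eta_p>0$ and $C_0$ with the following
property.  Let $n\geq1$ and $0<\eta\leq\eta_p$, and let
$f:\Z_p^n\to\T^n$ satisfy
\begin{equation}\label{eq:embedding}
\|x-x'\|\geq2\quad\Longrightarrow\quad\|f(x)-f(x')\|\geq2-\eta .
\end{equation}
Then there are a permutation $\pi$, signs $\epsilon_j$, and
$\theta\in\T^n$ such that
\[
|f(x)_j-\epsilon_jx_{\pi(j)}-\theta_j|\leq C_0\eta
\qquad\text{for all $x$ and all $j$.}
\]
\end{theorem}

The point is that $\eta_p$ and $C_0$ do not depend on $n$.  This has a
consequence for the \textit{asymptotic spectrum of graphs} $\mathcal X$,
the set of graph parameters that are monotone under $\leq$, additive
under disjoint union, multiplicative under the strong product, and equal
to $1$ on $K_1$.  Zuiddam~\cite{zuiddam} proved that
$\Theta(G)=\min_{F\in\mathcal X}F(G)$.  De Boer, Buys, and
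Zuiddam~\cite{dbbz} proved that the nondecreasing function
$r\mapsto F(E_r)$ is right-continuous for every $F\in\mathcal X$.  It
equals $r$ for the fractional clique covering number and for the
projective rank of the complement~\cite{lwz}, and by~\cite{bh} it always
increases strictly at $r=2$.  Nevertheless it can be constant on an
interval.

\begin{theorem}\label{thm:plateau}
For every odd $p\geq5$ there are a rational $r_p>p/2$ and an
$F\in\mathcal X$ such that, for every rational $r\in[p/2,r_p]$,
\[
C_p^n\sqcup K_1\not\leq E_r^n\quad\text{for all }n\geq1,
\qquad\text{and}\qquad F(E_r)=F(C_p).
\]
\end{theorem}

The proof is a recursion on the number of parts into which $\Z_p^n$
must be cut before $f$ can be rounded to a map into $C_p^n$.  Initially
$2^n$ parts suffice.  In Section~\ref{sec:round} we show that $f$ is
close to an isometry on a large subset of each large part.  In
Section~\ref{sec:interaction} we show that subsets with different
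isometries hardly interact.  In Section~\ref{sec:iteration} we use this
to pass from $2^N$ parts to $2^{N/2}$ parts while keeping half of the
words.  Since $N$ eventually becomes much smaller than $n$, all error
terms must be linear in $N$ and independent of $n$.

Several tools are borrowed.  Lemma~\ref{lem:injective} modifies
Lov\'asz's representations of odd cycles~\cite{lovasz}.  The use of
Fourier analysis to prove stability in graph products follows Alon,
Dinur, Friedgut, and Sudakov~\cite{adfs}.  The kernel in
Section~\ref{sec:interaction} plays the same role as in the linear
programming bound for packings~\cite{ce}, and the clustering in
Section~\ref{sec:iteration} is Awerbuch's ball-growing
argument~\cite{awerbuch}.

\section{Embeddings and pieces}\label{sec:pieces}

Fix an odd $p\geq5$.  All constants, including those in $O(\cdot)$,
depend only on $p$ unless stated otherwise; $C$ and $c$ denote positive
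constants that may change from line to line.  Logarithms are binary,
$\Ent$ is entropy, and $d$ is Hamming distance.  For words
$x,x'\in\Z_p^n$, write $x\simeq x'$ if $\|x-x'\|\leq1$.  The
\textit{box} $\ell\in\Z_p^n$ is the set $\ell+\{0,1\}^n$.  As $C_p$ has
no triangle, every set of pairwise confusable words lies in a box.  The
\textit{deficiency} of $A\subseteq\Z_p^n$ is
\[
\defi A=\log(p^n/|A|).
\]

\begin{definition}[Embedding, roundable set]
An \textit{$\eta$-embedding} is a map $f:\Z_p^n\to\T^n$ satisfying
\eqref{eq:embedding}.  A set $A\subseteq\Z_p^n$ is \textit{roundable}
for $f$ if, for some $\theta\in\T^n$,
\[
f(A)\subseteq\theta+\Z_p^n+[0,1-\eta)^n .
\]
\end{definition}

We use the chain rule, Pinsker's inequality, and the fact that relative
entropy with respect to a product measure is superadditive over disjoint
sets of coordinates.  We also use three results on product spaces.
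\begin{enumerate}
\item[(A)] \textit{The Friedgut--Kalai--Naor theorem}~\cite{fkn,odonnell}.
If $h:\{0,1\}^n\to\{\pm1\}$ has Fourier weight $1-\varepsilon$ in degree
one, then $h$ differs from some function $\pm(-1)^{z_j}$ on an
$O(\varepsilon)$ fraction of the inputs.
\item[(B)] \textit{Hypercontractivity}~\cite[Chapter~10]{odonnell}.
Let $\Omega$ be a finite set with the uniform measure and let
$0<\rho<1$.  Let $T_\rho$ act as $\rho I+(1-\rho)\Ex$ in each coordinate.
There is an $s\in(1,2)$, depending only on $|\Omega|$ and $\rho$, such
that $\|T_\rho h\|_2\leq\|h\|_s$ for all $h:\Omega^n\to\R$.
\item[(C)] \textit{Reverse hypercontractivity}~\cite{mos}.
Let $(U_j,V_j)$, $1\leq j\leq n$, be independent samples from a law of
full support on a product of two finite sets.  There is a $C\geq1$,
depending only on that law, such that
$\Pr[U\in\mathcal U,\,V\in\mathcal V]\geq
(\Pr[U\in\mathcal U]\Pr[V\in\mathcal V])^C$ for all sets
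$\mathcal U,\mathcal V$.
\end{enumerate}

Let $\Gamma$ be the bipartite graph joining each word to the $2^n$ boxes
that contain it.

\begin{lemma}\label{lem:ball}
There is an integer $k=k(p)\geq1$ with the following property.  In any
subgraph of $\Gamma$ with at least a $2^{-D}$ fraction of the edges,
where $D\geq1$, the words reachable from some fixed word by walks of
length $2k$ form a set of deficiency $O(D)$.
\end{lemma}

\begin{proof}
Put $\beta=2^{-D-2}$ and repeatedly delete vertices of degree less than
$\beta2^n$.  At least half of the edges remain, so the remaining graph
$\Gamma'$ contains at least $\beta p^n$ words.  Start a simple random
walk on $\Gamma$ at a uniform word $U$, and let $\ell$ be the box reached
after $2k-1$ steps.  The walk stays in $\Gamma'$ with probability at
least $\beta^{2k}$.

The differences $\ell_j-U_j$ are independent, with a common law $\mu$
that tends to the uniform law as $k\to\infty$.  The equations
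\[
m_a-m_{a-1}=\mu(a)-\tfrac1p\quad(a\in\Z_p),\qquad \sum_am_a=\tfrac12
\]
have a unique solution, which tends to $m_a=1/(2p)$.  Fix $k$ so that
$0<m_a<\mu(a)$ for all $a$.  Independently for each $j$, with
$a=\ell_j-U_j$, put $V_j=\ell_j+1$ with probability $m_a/\mu(a)$ and
$V_j=\ell_j$ otherwise.  The equations say that $(U,V)$ is uniform on all
pairs of words, and that given $\ell$ the word $V$ is uniform in the box
$\ell$.

Let $\mathcal U_\ell$ and $\mathcal V_\ell$ be the sets of words joined
to $\ell$ in $\Gamma'$ by walks of lengths $2k-1$ and $1$.  If
$\mathcal U_\ell\neq\emptyset$, then $|\mathcal V_\ell|\geq\beta2^n$.
Applying (C) conditionally on $\ell$, and then Jensen's inequality, gives
\[
\Pr[U\in\mathcal U_\ell,\ V\in\mathcal V_\ell]
\geq\Ex\bigl(\beta\Pr[U\in\mathcal U_\ell\mid\ell]\bigr)^C
\geq\beta^{(2k+1)C}.
\]
Since $(U,V)$ is uniform, some value of $U$ has the required property.
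\end{proof}

From now on $C_0=kp$ and $\delta=C_0\eta$, and $f$ is an
$\eta$-embedding with $\delta<1/8$.

\begin{definition}[Motion, piece]
A \textit{motion} is a map $\varphi:\Z_p^n\to\T^n$ of the form
$\varphi(x)_j=\epsilon_jx_{\pi(j)}+\theta_j$, with $\pi$ a permutation
and $\epsilon_j=\pm1$.  It is a \textit{symmetry} if $\theta\in\Z_p^n$.
A coordinate $j$ is \textit{exceptional} for $x$ if
$|f(x)_j-\varphi(x)_j|>\delta$.  A \textit{$D$-piece} is a set of
deficiency at most $D$, together with a motion for which each word of
the set has at most $D$ exceptional coordinates.  Two motions
\textit{agree at $j$} if
\[
\pi(j)=\pi'(j),\qquad\epsilon_j=\epsilon'_j,\qquad
|\theta_j-\theta'_j|\leq4\delta .
\]
\end{definition}

The exceptional coordinates may vary from word to word.

\section{Roundable sets}\label{sec:round}

We first treat maps with no room at all.  In the next two lemmas,
$\defi A\leq D$ with $D\geq1$, and $g:A\to\Z_p^n$ satisfies
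\begin{equation}\label{eq:exact}
g(x)\simeq g(x')\quad\Longrightarrow\quad x\simeq x'.
\end{equation}

\begin{lemma}\label{lem:injective}
The map $g$ is injective on a subset of $A$ of deficiency $O(D)$.
\end{lemma}

\begin{proof}
Put $\kappa=1/\cos(\pi/p)>1$.  The least adjacency eigenvalue of $C_p$ is
$-2/\kappa$.  Hence there are unit vectors $u_a$, $a\in\Z_p$, with inner
product $\kappa/2$ on edges and $0$ on non-edges.  Their normalized sum
$u$ satisfies $\langle u,u_a\rangle^2=(1+\kappa)/p$.  With
$\omega=\pi(p-1)/p$, put
\[
w=(1,0,0),\qquad
w_a=\frac{(1,\sqrt\kappa\cos a\omega,\sqrt\kappa\sin a\omega)}
{\sqrt{1+\kappa}} .
\]
Then $w_a\perp w_{a+1}$ and $\langle w,w_a\rangle^2=1/(1+\kappa)$.  The
normalized projection $w_a^+$ of $w$ onto $w_{a+1}^\perp$ satisfies
$\langle w,w_a^+\rangle^2=\kappa/(1+\kappa)$.

Mark coordinate $i$ of $x$ if some $x''$ with $g(x'')=g(x)$ has
$x''_i=x_i+1$, and let $m^+(x)$ count the marks.  Assign to $x$ the
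tensor product of all $u_{g(x)_j}$, of $w_{x_i}$ for unmarked $i$, and of
$w^+_{x_i}$ for marked $i$, in the order of the coordinates.  The vectors
of distinct $x,x'$ are orthogonal.  This is clear if
$g(x)\not\simeq g(x')$.  Otherwise $x\simeq x'$, and we may assume that
$x'_i=x_i+1$ for some $i$.  This coordinate of $x'$ is unmarked, since a
word witnessing a mark would violate \eqref{eq:exact} with $x$.  So the
$i$-th factors are orthogonal.

Bessel's inequality for $u^{\otimes n}\otimes w^{\otimes n}$ gives
$\sum_{x\in A}\kappa^{m^+(x)}\leq p^n$.  By convexity, the mean of $m^+$
is at most $D/\log\kappa$.  The same holds for $m^-$, defined using
$x_i-1$.  The fiber of $g$ through $x$ lies in a box and has at most
$2^{m^+(x)+m^-(x)}$ words.  Therefore
\[
|g(A)|\geq\sum_{x\in A}2^{-m^+(x)-m^-(x)}\geq|A|\,2^{-2D/\log\kappa}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exact}
If $g$ is injective, there are a symmetry $\psi$ and a subset of $A$ of
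deficiency $O(D)$ on which $d(\psi(g(x)),x)=O(D)$.
\end{lemma}

\begin{proof}
For a box $\ell$, the set $A_\ell=g^{-1}(\ell+\{0,1\}^n)$ lies in some
box $b(\ell)$, by \eqref{eq:exact}.  Choose $X\in A$ and
$Z\in\{0,1\}^n$ uniformly and independently, and put
\[
Y=g(X),\qquad \ell=Y-Z,\qquad W=X-b(\ell)\in\{0,1\}^n .
\]
Given $\ell$, the word $X$ is uniform in $A_\ell$.  Let $X'$ be a second,
conditionally independent, uniform word of $A_\ell$, and put $Y'=g(X')$,
$W'=X'-b(\ell)$, and $\Delta=X'-X=W'-W$.

\smallskip\noindent\textit{Step 1: the bits $W_i$ are nearly balanced
given $X$.}
We have
\begin{equation}\label{eq:box-entropy}
\Ent(X\mid\ell)=\Ent(X)+n-\Ent(\ell)\geq n-D .
\end{equation}
Given $\ell$, each of $W$ and $Z$ determines $X$.  A bit with mean $q$
has entropy at most $1-2(q-\frac12)^2$.  Hence
\begin{equation}\label{eq:bias}
\sum_i\Ex\bigl(\Ex[W_i\mid\ell]-\tfrac12\bigr)^2\leq D/2,
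\end{equation}
and likewise for $Z$.  Two independent bits with mean $q$ differ with
probability $\frac12-2(q-\frac12)^2$, so
\begin{equation}\label{eq:distances}
\Ex\,d(X,X'),\ \Ex\,d(Y,Y')\ \in\ [\,n/2-D,\ n/2\,].
\end{equation}

Let $\nu$ be the uniform law on the $(4p)^n$ triples consisting of a box
and two words in it.  By \eqref{eq:box-entropy}, the relative entropy of
$(\ell,Y,Y')$ with respect to $\nu$ is at most $2D$.  Under $\nu$, a
confusable pair $(y,y')$ has probability $(2p)^{-n}2^{-d(y,y')}$.  The
relative entropy of $(Y,Y')$ with respect to this marginal is therefore
\[
n\log(2p)+\Ex\,d(Y,Y')-\Ent(Y,Y')\leq2D .
\]
The same formula applies to $(X,X')$, and $\Ent(X,X')=\Ent(Y,Y')$.  By
\eqref{eq:distances}, its value for $(X,X')$ is at most $3D$.  Thus:
\begin{enumerate}
\item[$(*)$] On average over $X$, the conditional law of $\Delta$ has
relative entropy at most $3D$ with respect to the product law with
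weights $(\frac14,\frac12,\frac14)$ on $(-1,0,1)$.
\end{enumerate}
By Pinsker's inequality, $\sum_i\Ex(\Ex[\Delta_i\mid X])^2=O(D)$.  By
\eqref{eq:bias} and Jensen's inequality,
$\sum_i\Ex(\Ex[W'_i\mid X]-\frac12)^2\leq D/2$.  Consequently
\begin{equation}\label{eq:balanced}
\sum_i\Ex\bigl(\Ex[W_i\mid X]-\tfrac12\bigr)^2=O(D).
\end{equation}

\smallskip\noindent\textit{Step 2: each $W_i$ is predicted by one bit of
$Z$.}
Obtain $\widetilde Z$ from $Z$ by flipping each bit independently with
probability $\frac14$, and define $\widetilde\ell,\widetilde W$ from
$X,\widetilde Z$.  Let $h$ be the entropy of a bit with mean $\frac14$.
Then $\Ent(X,\ell,\widetilde\ell)=\Ent(X)+n+nh$, while
\[
\Ent(\ell,\widetilde\ell)\leq\Ent(\ell)+\Ent(Z-\widetilde Z)
\leq n\log p+nh+n/4 .
\]
So $\Ent(X\mid\ell,\widetilde\ell)\geq3n/4-D$.  The word $X$ lies in the
boxes $b(\ell)$ and $b(\widetilde\ell)$, which share
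$2^{n-d(W,\widetilde W)}$ words.  It follows that
\begin{equation}\label{eq:stable}
\Ex\,d(W,\widetilde W)\leq n/4+D .
\end{equation}

For fixed $X=x$, regard $(-1)^{W_i}$ as a function of $Z$, with Fourier
weight $a_m$ in degree $m$.  Then
\[
\Pr[W_i\neq\widetilde W_i\mid X=x]
=\frac12\Bigl(1-\sum_m2^{-m}a_m\Bigr)
\geq\frac14-\frac{a_0}4+\frac18\sum_{m\geq2}a_m .
\]
Sum over $i$ and average over $x$.  By \eqref{eq:balanced} and
\eqref{eq:stable}, the total weight outside degree one is $O(D)$.  By
(A), for each $x$ and $i$ we can choose an index $j=j_x(i)$ and a
\textit{prediction} of $W_i$, equal to $Z_j$ or to $1-Z_j$, so that the
expected number of wrong predictions is $O(D)$.

We may assume that every $j_x$ is a permutation.  Indeed, on average
over $x$, only $O(D)$ predictions fail with probability more than
$0.01$.  Among the other indices, take a maximal family of disjoint pairs
$i,i'$ with $j_x(i)=j_x(i')$.  For such a pair, the parity of
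$W_i+W_{i'}$ takes one value with probability at least $0.98$.  Since
$\Delta_i\neq0$ implies $\Delta_i=1-2W_i$, one of the two events
$(\Delta_i,\Delta_{i'})=(1,\pm1)$ has probability at most $0.02<1/16$.
By $(*)$, there are $O(D)$ such pairs on average.  Changing the
predictions for all these indices makes $j_x$ a permutation and adds
$O(D)$ expected errors.

\smallskip\noindent\textit{Step 3: a symmetry near each word.}
Define the symmetry $\psi_x$ by
\[
\psi_x(y)_i=x_i\pm(y_j-g(x)_j),\qquad j=j_x(i),
\]
with the plus sign if the prediction is $Z_j$.  We claim that
\begin{equation}\label{eq:local}
\Ex\,d(\psi_X(Y'),X')=O(D).
\end{equation}
Write $j=j_X(i)$.  If both $X'_i\neq X_i$ and $Y'_j\neq Y_j$, then an
error at $i$ requires a wrong prediction.  Next consider the indices with
$X'_i\neq X_i$ and $Y'_j=Y_j$, and condition on $(X,X')$.  By the
comparison with $\nu$, the bits $Z_j$ with $Y'_j=Y_j$ have average
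relative entropy at most $2D$ with respect to independent fair bits.  So,
on average, all but $O(D)$ of them take each value with probability at
least $\frac14$.  But $W_i$ is determined by $\Delta_i$, so its prediction
from such a bit is wrong with probability at least $\frac14$.  Hence the
expected number of these indices is $O(D)$.  Finally, the number of
indices with $X'_i=X_i$ and $Y'_j\neq Y_j$ exceeds the number just
bounded by $d(Y,Y')-d(X,X')$, whose mean is at most $D$.  This proves
\eqref{eq:local}.

\smallskip\noindent\textit{Step 4: a common symmetry.}
Call an edge $(g(x),\ell)$ of $\Gamma$ \textit{good} if
$|A_\ell|\geq2^{n-CD}$ and the mean of $d(\psi_x(g(x')),x')$ over
$x'\in A_\ell$ is at most $CD$.  By \eqref{eq:box-entropy},
\eqref{eq:local}, and Markov's inequality, at least a $2^{-D-1}$ fraction
of the edges of $\Gamma$ are good if $C$ is large.

Suppose that $(g(x),\ell)$ and $(g(\bar x),\ell)$ are good.  Then
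$d(\psi_x(y),\psi_{\bar x}(y))\leq4CD$ for at least a $2^{-CD-1}$
fraction of the words $y$ of the box $\ell$.  Let $m$ be the number of
coordinate functions in which $\psi_x$ and $\psi_{\bar x}$ differ.  For
uniform $y$ in the box, each of these gives different values with
probability at least $\frac12$, because two distinct maps
$a\mapsto\pm a+a_0$ of $\Z_p$ agree at most once.  Each such event
depends on at most two bits of $y$, and each bit affects at most two
events.  So at least $m/3$ of the events are independent, and Markov's
inequality for $2^{-d(\psi_x(y),\psi_{\bar x}(y))}$ gives
\[
2^{-CD-1}\leq2^{4CD}(3/4)^{m/3}.
\]
Thus $m=O(D)$.  Apply Lemma~\ref{lem:ball} to the good edges.  We get a
word $x_0$ and a set of words $x$, of deficiency $O(D)$, for which
$\psi_x$ and $\psi_{x_0}$ differ in $O(D)$ coordinate functions.  Since
$\psi_x(g(x))=x$, we may take $\psi=\psi_{x_0}$.
\end{proof}

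\begin{proposition}\label{prop:piece}
There is a constant $C_1\geq1$ such that every roundable set of
deficiency at most $D$, where $D\geq1$, contains a $C_1D$-piece.
\end{proposition}

\begin{proof}
After a translation, write $f=g+\xi$ on the given set, with
$g(x)\in\Z_p^n$ and $\xi(x)\in[0,1-\eta)^n$.  Then
\begin{equation}\label{eq:rounding}
|g(x)_j-g(x')_j|\leq1\quad\Longrightarrow\quad
|f(x)_j-f(x')_j|<2-\eta,
\end{equation}
so $g$ satisfies \eqref{eq:exact}.  Apply Lemmas~\ref{lem:injective}
and~\ref{lem:exact}, and relabel the domain by a symmetry.  We obtain a
subset $A$ of deficiency $O(D)$ on which $g$ is injective and
$d(g(x),x)=O(D)$.  Say that $x$ is \textit{faithful at $j$} if
$g(x)_j=x_j$.  Define $X,Y,\ell$ for this set $A$ as in the previous
proof.

The \textit{$j$-tube} of $\ell$ consists of the $x\in A$ with
$g(x)_i\in\{\ell_i,\ell_i+1\}$ for all $i\neq j$.  It is \textit{full} if
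its words that are faithful at $j$ take all $p$ values in that
coordinate.  We claim that the expected number of $j$ for which the
$j$-tube of $\ell$ is not full is $O(D)$.  Condition on the $\ell_i$ with
$i\neq j$, and let $\mu$ be the conditional law of $Y_j$.  The entropy of
$Y_j$ given also $\ell_j$ is a continuous function of $\mu$.  It is at
most $1$, with equality only if $\mu$ is uniform.  Hence it is at most
$1-c$ when $\min\mu\leq1/(2p)$.  By \eqref{eq:box-entropy} we have
$\sum_j\Ent(Y_j\mid\ell)\geq n-O(D)$, so this happens for $O(D)$ indices
on average.  If $\min\mu>1/(2p)$ and the tube is not full, then $X$ is
unfaithful at $j$ with conditional probability at least $1/(2p)$.  This
also happens for $O(D)$ indices on average, and the claim follows.

Let $x,x'$ lie in a common $j$-tube and be faithful at $j$, with
$x'_j=x_j+2$.  By \eqref{eq:embedding} and \eqref{eq:rounding}, we must
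have $|f(x')_j-f(x)_j|\geq2-\eta$, and so
$\xi(x')_j\geq\xi(x)_j-\eta$.  As $p$ is odd, in a full tube we can pass
from any faithful word to any other in at most $p$ such steps.  Their
values of $\xi_j$ therefore differ by at most $p\eta$.

Keep the edges $(g(x),\ell)$ of $\Gamma$ for which $x\in A$ and at most
$CD$ tubes of $\ell$ are not full.  For large $C$, they form a
$2^{-O(D)}$ fraction of all edges.  Along two consecutive kept edges,
from a word to a word, all but $O(D)$ coordinates of $\xi$ change by at
most $p\eta$.  Lemma~\ref{lem:ball} now gives a word $x_0$ and an
$O(D)$-piece with motion $x\mapsto x+\xi(x_0)$, since $kp\eta=\delta$.
\end{proof}

\section{The interaction lemma}\label{sec:interaction}

Different pieces may lie near different translates of $\Z_p^n$.  To
compare them we need a positive definite kernel that treats all
translates alike and vanishes before distance $2$.  For $t:\T\to\R$ and
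$\omega\in\frac{2\pi}p\Z$, put
$\hat t(\omega)=\int_\T t(u)e^{-i\omega u}\,du$.

\begin{lemma}\label{lem:kernel}
There are $\eta_0>0$, $\rho\in(0,1)$, and a continuous even function
$t:\T\to[0,1]$ such that
\begin{enumerate}
\item $t(u)>0$ for $|u|\leq3/2$, and $t(u)=0$ for $|u|\geq2-\eta_0$;
\item $\hat t(0)=1$, and
$0\leq\hat t(\omega)\leq\rho^2(\sin\omega/\omega)^2$ for $\omega\neq0$;
\item $\sum_{a\in\Z_p}t(u+a)=1$ for every $u\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda_a(u)=\max(a-|u|,0)$ has
$\hat\Lambda_a(\omega)=2(1-\cos a\omega)/\omega^2$ for $0\leq a\leq2$.
For small $\gamma>0$ and $s\geq0$, put
\[
t_s=\frac{1+\gamma}4(\Lambda_{2-s}-\Lambda_s)
-\gamma(\Lambda_{1-s}-\Lambda_s).
\]
Then $\omega^2\hat t_s(\omega)=Q(\omega)\cos s\omega+Q_1(\omega)\sin s\omega$,
where
\[
Q(\omega)=\sin^2\omega-\gamma(1-\cos\omega)^2,\qquad
Q_1(\omega)=2\gamma\sin\omega-\tfrac{1+\gamma}2\sin2\omega .
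\]
Let $\mathcal W=\frac{2\pi}p\Z\setminus2\pi\Z$.  This set is finite
modulo $2\pi$, and $\sin\omega\neq0$ on it because $p$ is odd.  Fix
$\gamma\in(0,1)$ so that $0<Q(\omega)<\sin^2\omega$ on $\mathcal W$.  The
function $t_0$ has integral $1$ and is positive for $|u|<2$.

For small $\varepsilon>0$, put $\lambda=1/\ln(1/\varepsilon)$, let $s$
have density $\lambda/s$ on $[\varepsilon^2,\varepsilon]$, and define
\[
t^*=\Ex\,t_s+\sqrt\lambda\,\Lambda_1 .
\]
Over intervals in $(0,\infty)$, the integrals of $(\sin v)/v$ are bounded
and those of $(\cos v)/v$ are bounded below.  Hence
$|\Ex\sin s\omega|=O(\lambda)$ and $\Ex\cos s\omega\geq-O(\lambda)$,
uniformly in $\omega$.  For $\omega\in\mathcal W$ we get
\[
2\sqrt\lambda\,(1-\cos\omega)-O(\lambda)
\leq\omega^2\hat t^*(\omega)\leq Q(\omega)+O(\sqrt\lambda),
\]
while $\hat t^*$ vanishes on $2\pi\Z\setminus\{0\}$.  Moreover
$t^*\to t_0$ uniformly as $\varepsilon\to0$, and $t^*(u)\geq0$ for
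$|u|\geq1$.  For small $\varepsilon$, the function $t=t^*/\hat t^*(0)$ is
therefore nonnegative and satisfies (1) and (2) with
$\eta_0=\varepsilon^2$.  Property (3) follows from the Fourier series of
$t$, and it implies $t\leq1$.
\end{proof}

Fix such a $t$ and an integer $L\geq2/\eta_0$, and assume from now on
that $\eta\leq\eta_0/2$.

\begin{definition}[Grid, interaction]
A \textit{grid} chooses, for each coordinate, a coset of $\frac1L\Z$ in
$\T$.  These \textit{cut points} divide $\T$ into $pL$ half-open cells.
A set $A$ \textit{fits} the grid if every $f(x)_j$ with $x\in A$ is at
distance more than $\delta$ from the cut points of coordinate $j$.  In
that case, let $\tilde f(x)_j$ be the midpoint of the cell of $f(x)_j$.
If $A$ and $A'$ fit two possibly different grids, their
\textit{interaction} is
\[
\Phi(A,A')=\sum_{x\in A}\sum_{x'\in A'}\prod_{j=1}^n
t\bigl(\tilde f(x)_j-\tilde f(x')_j\bigr),
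\]
where each word is rounded in its own grid.
\end{definition}

A set that fits a grid is roundable, since $\delta\geq\eta$.  For any
points $y^1,\ldots,y^m\in\T^n$, Fourier expansion gives
\begin{equation}\label{eq:positive}
\sum_{a,b}\prod_jt(y^a_j-y^b_j)
=p^{-n}\sum_\omega\Bigl(\prod_j\hat t(\omega_j)\Bigr)
\Bigl|\sum_ae^{-i\omega\cdot y^a}\Bigr|^2\ \geq\ \frac{m^2}{p^n}.
\end{equation}
The next two lemmas are upper bounds.

\begin{lemma}\label{lem:self}
There is a constant $c_0\in(0,1)$ such that
$\Phi(A,A)\leq|A|\,2^{-c_0\defi A}$ for every nonempty set $A$ that fits
a grid.
\end{lemma}

\begin{proof}
For $v\in\T^n$, put
$h(v)=2^{-n}\bigl|\{x\in A:\tilde f(x)\in v+(-1,1]^n\}\bigr|$.  In each
coordinate, the words counted here are mapped by $f$ into $2L$
consecutive cells, at distance more than $\delta$ from the two ends.  By
\eqref{eq:embedding} they are pairwise confusable, so $0\leq h\leq1$.
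For the uniform probability measure on $\T^n$, the mean of $h$ is
$|A|/p^n$, and its Fourier coefficient at $\omega$ is
\[
p^{-n}\prod_j\frac{\sin\omega_j}{\omega_j}\,
\sum_{x\in A}e^{-i\omega\cdot\tilde f(x)} .
\]
The identity in \eqref{eq:positive} and Lemma~\ref{lem:kernel}(2) give
$\Phi(A,A)\leq p^n\|T_\rho h\|_2^2$.  In each coordinate, $h$ is constant
on $pL$ arcs of equal length, so (B) applies with $|\Omega|=pL$.  Thus
$\Phi(A,A)\leq p^n\|h\|_s^2\leq p^n(|A|/p^n)^{2/s}$, and we take
$c_0=2/s-1$.
\end{proof}

\begin{lemma}[Interaction lemma]\label{lem:interaction}
Let $A,A'$ be subsets of two $D$-pieces, each fitting a grid.  If the
motions $\varphi,\varphi'$ of the pieces fail to agree at $m$
coordinates, then
\[
\Phi(A,A')\leq p^n\,2^{CD-cm}.
\]
\end{lemma}

\begin{proof}
Encode coordinate $j$ of $x\in A$ by a letter $(a,\tau)$, where
$a=x_{\pi(j)}$.  The tag $\tau$ is $0$ if $j$ is not exceptional for $x$,
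and otherwise it names the cell of $f(x)_j$.  If $\tau=0$, then $f(x)_j$
lies in the same cell as $\varphi(x)_j$.  So the letter determines
$\tilde f(x)_j$, and for $\tau=0$ this value is
$\epsilon_ja+\tilde\theta_j$ for a fixed $\tilde\theta_j$.  Encode $A'$ in
the same way, using $\varphi'$.  The $j$-th factor in $\Phi(A,A')$ is
then an entry of a matrix $M_j$ of bounded size, indexed by letters.

The submatrix of $M_j$ with both tags zero is circulant up to reflections
of the indices.  It is doubly stochastic by Lemma~\ref{lem:kernel}(3),
and each row has two consecutive entries that are at least
$\min_{|u|\leq3/2}t(u)$.  Hence its largest singular value is $1$, with
constant singular vectors, and the others are at most $1-c$.

\smallskip\noindent\textit{Step 1: entries that are never used.}
Let $J$ be a set of one or two coordinates.  An entry of
$\bigotimes_{j\in J}M_j$ with all tags zero is \textit{free} if its
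letters force $x\not\simeq x'$ and also force
$|f(x)_j-f(x')_j|<2-\eta$ for all $j\in J$.  For the second condition it
suffices that $|\varphi(x)_j-\varphi'(x')_j|<2-4\delta$.  We find at
least $m/3$ disjoint sets $J$ with a free entry.

Suppose first that the motions fail to agree at $j$, but
$\pi(j)=\pi'(j)=i$.  Take $J=\{j\}$.  If the signs differ, then, as $p$
is odd, we can choose $x_i-x'_i=2$ and also choose $x_i+x'_i$ so that
$|\varphi(x)_j-\varphi'(x')_j|\leq\frac12$.  If the signs are equal, we
may assume by symmetry that $s=\theta_j-\theta'_j\in(4\delta,p/2]$, and
we choose $\epsilon_j(x_i-x'_i)=-\max(2,\lfloor s\rfloor)$.

Suppose next that $i=\pi(j)\neq\pi'(j)$.  Let $j'$ satisfy $\pi'(j')=i$,
and take $J=\{j,j'\}$.  Choose $x_i=0$ and $x'_i=2$.  Then choose
$x'_{\pi'(j)}$ and $x_{\pi(j')}$ so that $\varphi(x)$ and $\varphi'(x')$
are within $\frac12$ of each other at $j$ and at $j'$.  The map
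$j\mapsto j'$ permutes the coordinates of this kind without fixed points,
so it supplies at least one third as many disjoint pairs.

Call the chosen sets $J$, and the remaining single coordinates,
\textit{blocks}.  In each chosen set, subtract a small constant
$\gamma'>0$ from one free entry.  This does not change the sum
$\Phi(A,A')$.  Indeed, suppose that $(x,x')$ uses a modified entry.  Then
$x\not\simeq x'$, so $|f(x)_j-f(x')_j|\geq2-\eta$ for some $j$.  The
entry used in the block of $j$ is not free, and so is unmodified.  It is
zero, because
$|\tilde f(x)_j-\tilde f(x')_j|\geq2-\eta-1/L\geq2-\eta_0$.

Let $M$ be the matrix of a block after the modification, $M^0$ its
submatrix with all tags zero, and $\sigma$ the largest singular value of
$M^0$.  In a modified block, first-order perturbation of a simple
singular value gives $\sigma\leq1-\gamma'/p^2+O(\gamma'^2)$.  Fix
$\gamma'$ small enough that $\sigma\leq1-c$ in modified blocks and that,
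in every block, the other singular values of $M^0$ are at most $\sigma-c$
and all entries of the top unit singular vectors $u,u'$ are at least $c$.

\smallskip\noindent\textit{Step 2: exceptional letters.}
Index the rows and columns of $M$ by pairs $(a,\tau)$, where $a$ and
$\tau$ are now tuples over the block.  From each row $(a,\tau)$ with
$\tau\neq0$, subtract the multiple of row $(a,0)$ that makes its zero-tag
part orthogonal to $u'$.  The multiple is bounded, because the zero-tag
part of row $(a,0)$ has inner product $\sigma u_a$ with $u'$.  Treat the
columns in the same way, and then multiply all rows and columns with
nonzero tag by a small constant $\lambda$.  Call the result $\bar M$.

Extended by zeros, $u$ and $u'$ are singular vectors of $\bar M$ with
singular value $\sigma$.  On the orthogonal complement of $u'$, the norm
of $\bar M$ is at most $\sigma-c+O(\lambda)$.  So $\bar M$ has operator
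norm $\sigma$ if $\lambda$ is small.  Reversing the operations, we have
\[
M\bigl((a,\tau),(a',\tau')\bigr)
=\langle v_{a,\tau},\bar Mv'_{a',\tau'}\rangle ,
\]
where $v_{a,0}$ is the standard basis vector at $(a,0)$, and
$v_{a,\tau}$ has bounded norm and is supported on $(a,0)$ and $(a,\tau)$.
The same holds for the vectors $v'$.

For $x\in A$, let $v(x)$ be the tensor product over all blocks of the
vectors of its letters.  Its Euclidean norm is at most $2^{CD}$.
Distinct words have different values of $a$ in some block, so their
vectors are orthogonal.  Hence $\sum_{x\in A}v(x)$ has norm at most
$2^{CD}p^{n/2}$, and likewise for $A'$.  Finally,
\[
\Phi(A,A')=\Bigl\langle\sum_{x\in A}v(x),\
\Bigl(\bigotimes\bar M\Bigr)\sum_{x'\in A'}v'(x')\Bigr\rangle
\leq2^{2CD}p^n(1-c)^{m/3}.\qedhere
\]
\end{proof}

\section{Iteration and the proof of rigidity}\label{sec:iteration}

None of the constants obtained so far depends on $\eta$.  We now choose
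$\eta_p$.

\begin{proposition}\label{prop:step}
There are $\eta_p>0$ and $C_3\geq1$ such that the following holds for
$\eta\leq\eta_p$.  Suppose that $\defi S\leq u$ and that $S$ is covered
by at most $2^N$ roundable sets, where $N\geq C_3(u+1)$.  Then $S$
contains a roundable set of deficiency at most $N/2$.
\end{proposition}

\begin{proof}
Choose $C_2$ so that the bound in Lemma~\ref{lem:interaction} is at most
$p^n2^{-5D}$ whenever $m>C_2D$.  Put $C_3=8/c_0$ and
$R=\lceil16C_1/c_0\rceil$.  Choose $\eta_p$ so small that, in addition to
our earlier assumptions on $\eta$,
\begin{equation}\label{eq:eta}
(4R+2)\delta<\frac1{3L},\qquad
(1-6L\delta)^{RC_2+1}\geq2^{-1/R}.
\end{equation}

Put $D=2C_1N$.  Any subset containing at least half of $S$ contains a
roundable set of deficiency at most $u+1+N\leq2N$, and hence a $D$-piece
by Proposition~\ref{prop:piece}.  So we can cover at least half of $S$ by
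disjoint $D$-pieces.  There are at most $2^D$ of them.  \textit{Link} two
pieces if their motions agree at all but at most $C_2D$ coordinates.

We next group the pieces into clusters.  Take a largest remaining piece
as a center, and let $w_i$ be the total size of the pieces within
distance $i$ of it in the link graph on the remaining pieces.  Since
$w_R\leq2^Dw_0$, there is an $i<R$ with $w_{i+1}\leq2^{D/R}w_i$.  Make
the pieces within distance $i$ a cluster, discard those at distance
$i+1$, and repeat with the rest.  We keep at least a $2^{-D/R}$ fraction
of the words, and pieces in different clusters are not linked.

Consider a cluster, and let $\theta$ be the translation part of the
motion of its center.  For each word $x$ of the cluster, $f(x)_j$ is
within $(4R+1)\delta$ of $\theta_j+\Z_p$ for all but at most
$(RC_2+1)D$ indices $j$.  Choose the grid with cut points
$\theta_j+s_j+\frac1L\Z$, where the $s_j$ are independent and uniform in
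$[\frac1{3L},\frac2{3L}]$.  By \eqref{eq:eta}, the coordinates near
$\theta_j+\Z_p$ are at distance more than $\delta$ from the cut points.
Each other coordinate has this property with probability at least
$1-6L\delta$.  Hence, for some choice of the grid, at least a $2^{-D/R}$
fraction of the cluster fits it.  Keep only this part of each cluster.

Let $S'$ be the set of all words kept.  Its deficiency $u'$ satisfies
\[
u'\leq u+1+2D/R\leq D .
\]
Each cluster is now roundable; let $v$ be the least deficiency of a
cluster.  Apply \eqref{eq:positive} to the points $\tilde f(x)$,
$x\in S'$.  Bound the terms within a cluster by Lemma~\ref{lem:self}, and
those between pieces of different clusters by
Lemma~\ref{lem:interaction}.  After division by $p^n$, this gives
\[
2^{-2u'}\leq2^{-u'-c_0v}+2^{2D}\cdot2^{-5D}.
\]
The last term is at most half of the left side.  Therefore
\[
v\leq\frac{u'+1}{c_0}\leq\frac{u+2}{c_0}+\frac{4C_1N}{c_0R}
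\leq\frac N4+\frac N4 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:log}
If $\eta\leq\eta_p$, then every $\eta$-embedding of $\Z_p^n$ has an
$O(\log2n)$-piece.
\end{proposition}

\begin{proof}
We construct sets $S_m$ of deficiency at most $m$ that are covered by at
most $2^{N_m}$ roundable sets, where $N_m=n/2^m$.  For $S_0=\Z_p^n$, use
the translations $\theta\in\{0,\frac12\}^n$.  Suppose that
$N_m\geq C_3(m+2)$.  Proposition~\ref{prop:step} applies to every subset
containing at least half of $S_m$.  So we can cover at least half of
$S_m$ by disjoint roundable subsets of deficiency at most $N_{m+1}$.
There are at most $2^{N_{m+1}}$ of them, and we let $S_{m+1}$ be their
union.

The construction stops with $m\leq\log n$ and $N_m<C_3(m+2)$.  Then $S_m$
contains a roundable set of deficiency at most $m+N_m=O(\log2n)$, and
Proposition~\ref{prop:piece} applies.
\end{proof}

Taking powers of $f$ removes the logarithmic error.

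\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n$, $f$, and a coordinate $j$.  Suppose that there are no $i$, sign,
and $\theta_j$ such that $f(x)_j$ is within $\delta$ of $\pm x_i+\theta_j$
for all $x$.  Applying $f$ separately to $m$ blocks of length $n$ gives
an $\eta$-embedding of $\Z_p^{nm}$.  By Proposition~\ref{prop:log} it has
a $D$-piece with $D=O(\log2nm)$.  Let $\varphi$ be the motion of this
piece.

For a uniform word of $\Z_p^{nm}$, consider the $m$ events that the
$j$-th coordinate of a block is exceptional.  Each has probability at
least $p^{-n}$.  This follows from our supposition if the relevant
coordinate of $\varphi$ reads a letter of the same block.  If it reads a
letter of another block, the probability is at least $1-1/p$.  Each event
depends on at most two blocks, and each block affects at most $n+1$
events, so at least $m/(2n+1)$ of the events are independent.  On the
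piece, at most $D$ of them occur.  Hence
\[
2^{-D}\leq2^D\bigl(1-\tfrac12p^{-n}\bigr)^{m/(2n+1)},
\]
which is false for large $m$.

Thus every $f(x)_j$ is uniformly within $\delta=C_0\eta$ of some
$\epsilon_jx_{\pi(j)}+\theta_j$.  If $\pi$ missed an index $i$, then two
words differing only by $2$ in coordinate $i$ would have images within
$2\delta$ of each other, contrary to \eqref{eq:embedding}.  So $\pi$ is a
permutation.
\end{proof}

\section{The plateau}\label{sec:plateau}

We use Zuiddam's duality theorem~\cite{zuiddam} in the form given in
\cite[Section~2]{dbbz}.  The set $\mathcal X$ is compact under pointwise
convergence, and $F(G)\leq F(H)$ holds for all $F\in\mathcal X$ if and
only if $G^m\leq H^{m+o(m)}$.

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Choose a rational $r_p>p/2$ with $\eta=2-p/r_p\leq\eta_p$, and put
$H=E_{r_p}$.  Since $C_p\leq E_r\leq H$ for $r\in[p/2,r_p]$, it suffices
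to prove both assertions for $H$.

Place the vertices of $H$ at equal spacing on $\T$, so that two of them
are confusable exactly when their distance is less than $2-\eta$.  A
cohomomorphism $C_p^n\to H^n$ is then an $\eta$-embedding.  By
Theorem~\ref{thm:main}, every point of $\T^n$ is within
$\frac12+\delta<2-\eta$ of its image.  Every word of $H^n$ is therefore
confusable with a word of the image, and $C_p^n\sqcup K_1\not\leq H^n$.

Now suppose that $F(H)>F(C_p)$ for all $F\in\mathcal X$.  By compactness
there is an integer $q$ such that $F(C_p)^{q+1}\leq F(H)^q$ for all $F$.
Duality gives $C_p^{(q+1)m}\leq H^{qm+o(m)}$, and hence
$C_p^{n+1}\leq H^n$ for some $n$.  But $C_p^{n+1}$ has
$C_p^n\sqcup K_1$ as an induced subgraph, which contradicts the first
assertion.  So $F(H)=F(C_p)$ for some $F\in\mathcal X$.
\end{proof}

\begin{remark}
For $r\in[p/2,r_p]$, the proof shows that $C_p^m\leq E_r^n$ holds if and
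only if $m\leq n$.  The information ratio of Wang and
Shayevitz~\cite{ws} for the source $C_p$ and the channel $E_r$ is
therefore exactly $1$ on this interval.
\end{remark}

\begin{remark}
We have not computed $r_p$, and the argument does not identify $F$.  In
particular, we do not claim that $F(C_p)=\Theta(C_p)$, and we obtain no
new bound on $\Theta(C_7)$.  The inequality $\Theta(E_r)>\Theta(C_7)$ may
well hold for every $r>7/2$.  Theorem~\ref{thm:plateau} shows that for
$r$ close to $7/2$ it cannot come from a map as in \eqref{eq:hope}, in
any dimension.
\end{remark}

\section*{Statement on the use of large language models}

The proofs and the text were produced by a large language model.  No
step relies on machine computation.

\end{document}
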